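# A Statistical–Computational Gap in Safe Sim-to-Real Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many real episodes are needed to repair an imperfect simulator so that it supports planning for every reward. Ni and Kamgarpour (2026) give a polynomial-time algorithm for this problem and leave lower bounds open. We show that the answer depends on the running time of exploration, already for a two-step tabular problem with a uniform simulator. Suppose there are $S$ states, $A$ actions and at most $k$ wrong transitions, where $A\sqrt S\le k\le S$. For small $\epsilon$, the minimax number of episodes is $\widetilde\Theta(k(1+Ak/S)/\epsilon^2)$. Under the planted clique conjecture, the optimal rate for polynomial-time exploration is $kA/\epsilon^2$, up to a factor $S^{o(1)}$, and uniform exploration attains it. The two rates differ by as much as $S^{1/4}$. We also determine both rates for the cost of identifying an exact simulator when only a separation parameter $\sigma$ is known. The $1/(\epsilon\sigma)$ dependence in the bound of Ni and Kamgarpour cannot be improved in polynomial time, whereas unrestricted computation reduces it to $\epsilon^{-4/5}\sigma^{-6/5}$.

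## 1 Introduction

Simulators allow reinforcement learning (RL) to replace expensive experiments with cheap computation. A simulator is rarely right everywhere, however, and finding its errors takes real data. Ni and Kamgarpour (2026) formalize this task as safe, reward-free exploration in a tabular constrained Markov decision process (CMDP). Suppose the simulator is exact except on $k$ transitions, each wrong by at least $\sigma$ in total variation. For constant horizon and safety margin, their Theorem 4.1 gives a polynomial-time algorithm that uses

$$\widetilde O\left(\frac{Sk}{\epsilon^2}+\frac{S^2A}{\epsilon\sigma}\right)\tag{1}$$

episodes. The first term pays for relearning the wrong transitions, and the second for identifying the correct ones. Since real episodes are the scarce resource, we ask:

> *Can additional computation reduce the number of real episodes needed to repair a simulator?*

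One line of work gives statistical limits on transfer. Jiang (2018) shows that having few wrong transitions does not by itself remove the dependence on the size of the problem. Cheung and Lyu (2024) and Qu et al. (2025) show that biased prior data need not help without information about the bias. These bounds hold regardless of running time. For tabular reward-free exploration without a simulator, polynomial-time algorithms already attain the minimax rate (Jin et al., 2020; Ménard et al., 2021; Ridel and Cohen, 2026).

A second line proves computational lower bounds for RL with function approximation or rich observations (Kane et al., 2022; Golowich et al., 2024). Those constructions use exponentially large state spaces.

A third line derives statistical–computational gaps for sparse estimation from the planted clique conjecture (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). There the data are fixed in advance, whereas an RL agent decides what to observe.

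We connect these lines through the following observation. A few wrong transitions may all err in one direction, and in reward-free exploration no reward reveals that direction beforehand. Locating them is then a sparse principal component problem with adaptive sampling. Our contributions are as follows.

1. We determine the minimax rate for the uniform simulator (Theorem 4.1). When $Ak\le S$, a new algorithm does as well as an agent that is told where the simulator is wrong.
2. Under the planted clique conjecture, we show that no polynomial-time exploration rule improves polynomially on uniform exploration, even with an unrestricted planner (Theorem 4.2).
3. When only $\sigma$ is known, as in Ni and Kamgarpour (2026), we determine the optimal identification cost with and without a time restriction (Theorem 4.3).

## 2 Problem setting

**Notation.** Let $L=\log S$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$. "With high probability" means with probability $1-o(1)$ as $S\to\infty$. For functions on the state space $\mathcal S$, we use $\langle f,g\rangle=S^{-1}\sum_s f(s)g(s)$ and the associated norm. Orthogonal projection onto $V$ is written $\Pi_V$.

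### 2.1 Constrained Markov decision processes

We use horizon two and a uniform initial state. An initial distribution is allowed in the model of Ni and Kamgarpour (2026, footnote 1). For a utility $f=(f_1,f_2)$ with values in $[0,1]$, let $V_f^\pi$ be the expected total utility of policy $\pi$ in the real system. Given a constraint utility $c$ and threshold $\ell$, a policy is *feasible* if $V_c^\pi\ge\ell$. A known baseline $\pi^0$ satisfies $V_c^{\pi^0}\ge\ell+\xi$.

Only first-step transitions affect values. We call a pair $x=(s,a)$ a *row* and write $P(\cdot\mid x)$ for its real next-state distribution.

### 2.2 Safe sim-to-real transfer

The simulator predicts the uniform distribution in every row. The *mismatch region* $\mathcal B$ is the set of rows where this is wrong. The real system is *$\sigma$-separated* if each wrong row has total variation distance at least $\sigma$ from uniform.

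**Objective.** An algorithm *succeeds* on a real system if the following hold together with probability at least $9/10$. It deploys only feasible policies or feasible mixtures of policies, and it stops. Afterwards, simultaneously for all rewards, its planner returns a feasible policy that is $\epsilon$-optimal among feasible policies.

An algorithm is *efficient* if it chooses each exploration policy, and decides whether to stop, in time polynomial in $S$, $A$, $1/\epsilon$ and the number of past episodes. Its *identification cost* is the least $N$ such that it stops within $N$ episodes with probability at least $9/10$ when $\mathcal B=\emptyset$.

Our theorems take $c\equiv1$ and $\ell=\xi=1$, so every policy is feasible. The lower bounds therefore apply to any algorithm for the general problem. Proposition 4.4 treats arbitrary constraints.

### 2.3 Assumptions

**Assumption 2.1 (Parameters).** $S$ and $A$ are powers of two, $2\le A\le\sqrt S$, and $S^{-O(1)}\le\epsilon\le S^{-2}$. All parameters are polynomial-time computable functions of $S$, and $S$ is sufficiently large.

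This assumption is in force throughout. The next is used only for computational lower bounds.

**Assumption 2.2 (Planted clique).** For every fixed $\nu>0$, no randomized polynomial-time test distinguishes $G(2n,1/2)$ from the same graph with a clique planted on $\lfloor n^{1/2-\nu}\rfloor$ random vertices, with error probabilities summing to at most $1/3$, for infinitely many $n$.

As is customary in such reductions, real arithmetic and Gaussian sampling have unit cost.

## 3 Algorithm design

Ni and Kamgarpour test each row separately. In our regime a single row may receive too few samples to be tested, so Algorithm 1 tests sets of rows. It first searches a small random batch. The wrong rows found there reveal the directions of the error, which makes the next, larger batch cheaper to search.

**Measuring mismatch.** Put $\Delta_x=SP(\cdot\mid x)-1$, and let $\hat\Delta_x$ and $\tilde\Delta_x$ denote empirical versions. Thus $\langle\Delta_x,g\rangle$ is the real mean of $g$ minus its simulated mean. A row is *flat* if all its real transition probabilities are at most $2/S$.

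A *selection* is a vector $\alpha$ indexed by rows with $\sum_a|\alpha_{s,a}|\le1$ for every $s$. It is *pure* if its entries lie in $\{0,\pm1\}$. Define

$$\Delta_\alpha=\sum_x\alpha_x\Delta_x,\qquad R(X)=\max\{\|\Delta_\alpha\|:\alpha\text{ is a selection supported on }X\}.$$

The function $R$ is subadditive. By convexity, the maximum is attained at a pure selection supported on $X\cap\mathcal B$.

**Collecting samples.** Let $m$ be a large multiple of $A$. To *resample* a set $\mathcal C$ of rows, draw $\lceil m/|\mathcal C_s|\rceil$ fresh samples from each row of $\mathcal C_s$, the part of $\mathcal C$ in state $s$. Every stage below requests $O(m)$ samples per state. Playing an action with unmet demand supplies them within $O(Sm)$ episodes, except with exponentially small probability, in which case the algorithm aborts.

**Estimating the mismatch region.** A *scan* of a set $X$ has parameters $K$ and $t$. Its *candidates* are the pure selections on $X$ with at most $K$ nonzero entries. It first builds a subspace $V_\alpha$ for each candidate, in one of two ways.

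- A *self-referenced* scan draws $t$ samples from every row of $X$ and takes $V_\alpha=\operatorname{span}\{\tilde\Delta_x:\alpha_x\ne0\}$. We set $t'=t$.
- A scan *referenced to* $\mathcal C$ resamples $\mathcal C$ and takes $V_\alpha=\operatorname{span}\{\tilde\Delta_x:x\in\mathcal C\}$. We set $t'=m$.

It then draws $t$ fresh samples from every row of $X$ and flags $\alpha$ if

$$\|\Pi_{V_\alpha}\hat\Delta_\alpha\|>\zeta:=22K\sqrt{L/t}.$$

The output is a smallest subset of $X$ that meets the support of every flagged candidate. A scan takes polynomial time when $K=1$ and exponential time in general.

**Lemma 3.1.** Suppose all sampled rows are flat, all sample sizes are at least $S^3$, $K\le S$, and $t\le t'$. For a self-referenced scan, put $\varrho=0$. Otherwise, suppose that $|\mathcal C|\le K$ and that every candidate $\alpha$ has a selection $\beta$ on $\mathcal C$ with $\|\Delta_\alpha-\Delta_\beta\|\le\varrho$. With probability at least $1-6S^{-2}$, the output has at most $|X\cap\mathcal B|$ rows, and every candidate whose support avoids the output satisfies

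$$\|\Delta_\alpha\|\le\varrho+110\sqrt L\left(\frac K{\sqrt t}+\frac{K^{3/4}S^{1/4}}{(tt')^{1/4}}\right).\tag{2}$$

**Constructing the hybrid model.** Given an estimated region $\hat{\mathcal B}$, we resample it. As in Ni and Kamgarpour (2026), the *hybrid model* uses these estimates on $\hat{\mathcal B}$ and the simulator elsewhere.

**Algorithm 1 (Cascaded scan).** The inputs are $k$ and $m$. Put $T=\log_2A$ and $K_i=\min\{k,\lceil L^2k2^i/A\rceil\}$.

1. *Screen.* Sample each row $m/A$ times. Let $\mathcal D$ contain the rows with an empirical probability above $3/(2S)$. Add to $\mathcal D$ the output of a self-referenced scan of the other rows, with $K=1$ and $t=m/A$.
2. Order the actions uniformly at random, independently in each state. Among rows outside $\mathcal D$, let $X_0$ contain those in position $1$, and let $X_i$ contain those in positions $2^{i-1}+1,\dots,2^i$.
3. Let $\mathcal C$ be the output of a self-referenced scan of $X_0$, with $K=K_0$ and $t=m$.
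4. For $i=1,\dots,T$, scan $X_i$ referenced to $\mathcal C$, with $K=K_i$ and $t=m/2^i$. Add the output to $\mathcal C$.
5. Plan in the hybrid model for $\hat{\mathcal B}=\mathcal D\cup\mathcal C$.

## 4 Theoretical guarantees

**Theorem 4.1 (Statistical rate).** Let $A\sqrt S\le k\le S$. The smallest episode budget with which an algorithm can succeed on every system with $|\mathcal B|\le k$ is

$$\widetilde\Theta\left(\frac k{\epsilon^2}\Bigl(1+\frac{Ak}S\Bigr)\right).$$

The lower bound holds even for $(\epsilon S/k)$-separated systems. The term $k/\epsilon^2$ is necessary even if $\mathcal B$ is revealed.

**Theorem 4.2 (Computational rate).** Let $A\sqrt S\le k\le S$.

1. Uniform exploration with a polynomial-time planner succeeds on every system with $|\mathcal B|\le k$, using $\widetilde O(kA/\epsilon^2)$ episodes.
2. Let Assumption 2.2 hold and fix $\nu>0$. An efficient algorithm that succeeds on every $(\epsilon S/k)$-separated system with $|\mathcal B|\le k$ has identification cost, and hence episode budget, greater than $S^{-\nu}kA/\epsilon^2$.

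The ratio of the two rates is of order $\min\{A,S/k\}$. For $A=S^{1/4}$ and $k=S^{3/4}$, the rates are $S^{3/4}/\epsilon^2$ and $S/\epsilon^2$. Part 2 covers algorithms with a fixed budget and an unrestricted planner. For them, the only computational task is choosing where to sample.

The algorithm of Ni and Kamgarpour knows $\sigma$ but not $k$. Call an algorithm *$\sigma$-valid* if it succeeds on every $\sigma$-separated system.

**Theorem 4.3 (Identification cost).** Let $\epsilon\le\sigma\le\epsilon\sqrt S/A$.

1. The optimal identification cost of a $\sigma$-valid algorithm is $\widetilde\Theta(SM)$, where
$$M=\min\left\{\frac{\sqrt A}{\epsilon^2},\ \frac{A^{4/5}}{\epsilon^{4/5}\sigma^{6/5}}\right\}.$$
2. Some efficient $\sigma$-valid algorithm has identification cost $\widetilde O(SA/(\epsilon\sigma))$. Under Assumption 2.2, none has cost at most $S^{1-\nu}A/(\epsilon\sigma)$, for any fixed $\nu>0$.

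On this simulator, efficient algorithms can thus improve the second term of (1) by a factor $S$ and essentially no more. Unrestricted algorithms can also change its dependence on $A$, $\epsilon$ and $\sigma$.

At $\sigma=\epsilon$, the efficient rate is $SA/\epsilon^2$, which suffices to learn the system with no simulator at all (Appendix B.1). An exact simulator then saves an efficient agent at most a factor $S^{o(1)}$. It saves an unrestricted agent a factor $\sqrt A$, and the proof of that bound does not use separation.

**Proposition 4.4 (Safety).** The upper bounds in Theorems 4.1 and 4.3 hold for every constraint and every baseline with margin $\xi$, after multiplication by $O(\xi^{-3})$.

**Proof sketch.** For Theorem 4.1, a new batch has the same distribution as the union of all earlier batches. Every error direction in the new batch is therefore close to a combination of rows already found. By Lemma 3.1, the undetected error at most doubles in each round, up to an additive term that also doubles. Over all rounds this loses only a logarithmic factor.

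For Theorem 4.2, we turn a planted clique instance into short streams of next-state samples and assign each row to a random hidden stream. If there is no clique, the agent learns nothing about this assignment, so its requests spread evenly and no stream runs out. If there is a clique, the streams together contain too little information for accurate planning, so a successful agent must exhaust one. Watching for an exhausted stream detects the clique. The same device gives the statistical lower bound in Theorem 4.3. Full proofs are in Appendix B.

## 5 Conclusion and future work

Under the planted clique conjecture, tabular sim-to-real transfer has different optimal rates for efficient and unrestricted exploration. We determined both for the uniform simulator.

**Limitations and future work.** The rates are worst-case over real systems for this one simulator, and other simulators can be harder. We assume high accuracy and polynomially small separation. The upper bounds require the simulator to be exact outside $\mathcal B$, and their dependence on $\xi$ is not optimized. Whether a gap persists at constant $\epsilon$ and $\sigma$ remains open.

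## Appendix A. Comparison with related work

The table omits factors $S^{o(1)}$. The last two columns are tight for the uniform simulator, the efficient one under Assumption 2.2.

| Task | Ni and Kamgarpour (any simulator) | Efficient | Unrestricted |
|---|---|---|---|
| Repair $k$ wrong rows | Bound (1), $\sigma$ known | $kA/\epsilon^2$, $k$ known | $k(1+Ak/S)/\epsilon^2$, $k$ known |
| Identify an exact simulator, $\sigma$ known | $S^2A/(\epsilon\sigma)$ | $SA/(\epsilon\sigma)$ | $SM$ |

Several ingredients come from earlier work. Searching over supports is standard in sparse detection (Berthet and Rigollet, 2013). Its benefit here reflects the low cost of high-confidence testing (Diakonikolas et al., 2017). Lemma B.3 follows the approach of Rudelson and Vershynin (2007) to sampling matrices. The paired perturbations are those of Paninski (2008), and decoding transitions from a planner is an idea of Jin et al. (2020). Steps 1 and 2 of our clique reduction adapt the Gaussianization of Ma and Wu (2015) and the rejection kernels and reflection cloning of Brennan et al. (2018). The main new ingredients are the cascade in Algorithm 1 and the reduction for adaptive exploration in Lemma B.5.

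## Appendix B. Proofs

### B.1 Concentration events

Throughout this subsection, row $x$ is estimated from $t_x$ fresh samples. Write $e_\beta=\hat\Delta_\beta-\Delta_\beta$ and $v_\beta=\sum_x\beta_x^2/t_x$.

**Lemma B.1.** Let $\beta$ be a fixed selection on flat rows, each with $t_x\ge S^3$. Let $V$ be a fixed subspace of dimension at most $d$, and let $2d+\lambda\le S^2$. With probability at least $1-2e^{-\lambda}$,
$$\|\Pi_Ve_\beta\|\le8\sqrt{v_\beta(2d+\lambda)}.$$

*Proof.* A unit vector $g$ has $\|g\|_\infty\le\sqrt S$. Hence $\langle e_\beta,g\rangle$ is a sum of independent centered terms bounded by $2\sqrt{v_\beta}/S$. By flatness, their total variance is at most $2v_\beta$. For $u\le S^2$, Bernstein's inequality bounds the sum by $4\sqrt{v_\beta u}$, except with probability $2e^{-u}$. Take $u=2d+\lambda$ and apply a union bound over a $1/2$-net of the unit sphere of $V$, of size at most $5^d$. ∎

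**Lemma B.2.** With high probability, $|\langle e_\alpha,g\rangle|\le2\sqrt{SLv_\alpha}$ for all pure selections $\alpha$ on sampled rows and all $g\in[0,1]^{\mathcal S}$.

*Proof.* It suffices to consider $g\in\{0,1\}^{\mathcal S}$. There are at most $S^{4S}$ pairs $(\alpha,g)$. By Hoeffding's inequality, each fails with probability at most $2e^{-8SL}$. ∎

A first-step policy is a selection, and its second-step value lies in $[0,1]^{\mathcal S}$. Resampling gives $v_\alpha\le|\hat{\mathcal B}|/m$ for selections on $\hat{\mathcal B}$. By Lemma B.2 and convexity, the hybrid model therefore evaluates every policy and utility with error at most

$$\frac{R(\hat{\mathcal B}^{\,c})}S+2\sqrt{\frac{|\hat{\mathcal B}|L}{Sm}}.\tag{3}$$

Planning is $\epsilon$-accurate once (3) is at most $\epsilon/2$. Taking $\hat{\mathcal B}$ to be all rows learns any system from scratch in $\widetilde O(SA/\epsilon^2)$ episodes.

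### B.2 Analysis of the estimated mismatch region

*Proof of Lemma 3.1.* For each candidate fix its approximating selection $\beta$, taking $\beta=\alpha$ in a self-referenced scan. Let $\tilde e_\beta$ be the error of $\tilde\Delta_\beta$. We have $v_\alpha\le K/t$ for the second batch of samples and $v_\beta\le K/t'$ for the first.

There are at most $S^{3K}$ candidates. Apply Lemma B.1 with $\lambda=5KL$ to three subspaces: $V_\alpha$ (conditionally on the first batch), the span of $\Delta_\alpha$, and the whole space. With probability at least $1-6S^{-2}$, all candidates satisfy

$$\|\Pi_{V_\alpha}e_\alpha\|\le\zeta,\qquad|\langle\tilde e_\beta,\Delta_\alpha\rangle|\le\zeta\|\Delta_\alpha\|,\qquad\|\tilde e_\beta\|\le b:=22\sqrt{KSL/t'}.$$

By the first inequality, every flagged support meets $X\cap\mathcal B$. Minimality then bounds the size of the output.

A candidate that avoids the output is unflagged, so $\|\Pi_{V_\alpha}\Delta_\alpha\|\le2\zeta$. Put $D=\|\Delta_\alpha\|$ and assume $D\ge\varrho$. Since $\tilde\Delta_\beta\in V_\alpha$,

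$$D(D-\varrho-\zeta)\le\langle\tilde\Delta_\beta,\Delta_\alpha\rangle\le2\zeta\|\tilde\Delta_\beta\|\le2\zeta(2D+b).$$

Thus $D(D-\varrho-5\zeta)\le2\zeta b$, which gives $D\le\varrho+5\zeta+\sqrt{2\zeta b}$ and hence (2). ∎

**The screen.** Suppose $m/A\ge S^3$. With high probability, all empirical probabilities in the screen are accurate to $1/(2S)$. The rows first placed in $\mathcal D$ are then wrong, and the other rows are flat. Lemma 3.1 gives $|\mathcal D|\le2|\mathcal B|$ and

$$\|\Delta_x\|\le\omega:=220\sqrt L\,S^{1/4}\sqrt{A/m}\qquad(x\notin\mathcal D).\tag{4}$$

Let $Y_i=X_0\cup\dots\cup X_i$.

**Lemma B.3.** Suppose $|\mathcal B|\le k$ and (4) holds. With high probability over the orderings, $|Y_i\cap\mathcal B|\le K_i$ for all $i$. Moreover, for every $i\ge1$ and every selection $\alpha$ on $X_i$, there is a selection $\beta$ on $Y_{i-1}$ with
$$\|\Delta_\alpha-\Delta_\beta\|\le E_i:=2L^2\omega\sqrt{k2^i/A}.$$

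*Proof.* We have $\mathbb E|Y_i\cap\mathcal B|\le k2^i/A$, and there are $O(L)$ values of $i$. Markov's inequality gives the first claim.

The compact convex set $\{\Delta_\alpha:\alpha\text{ a selection on }X\}$ has support function $\sum_sh_{X,s}(g)$, where
$$h_{X,s}(g)=\max_{a:(s,a)\in X}|\langle\Delta_{s,a},g\rangle|$$
and an empty maximum is zero. Put $\psi_s=h_{X_i,s}-h_{Y_{i-1},s}$. By separation of convex sets, it suffices to show that the nonnegative variable $Z=\sup_{\|g\|\le1}\sum_s\psi_s(g)$ is at most $E_i$.

The sets $X_i$ and $Y_{i-1}$ occupy equally many positions. Swapping these positions in state $s$ preserves the law of the ordering and negates $\psi_s$. We may therefore insert independent random signs in the sum without changing $\mathbb EZ$. Replacing the signs by standard Gaussians costs at most a factor $\sqrt{\pi/2}$. Also,
$$\sum_s(\psi_s(g)-\psi_s(g'))^2\le2\sum_{x\in Y_i}\langle\Delta_x,g-g'\rangle^2.$$
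The Sudakov–Fernique inequality, with independent standard Gaussians $G_x$, now gives
$$\mathbb EZ\le\sqrt\pi\,\mathbb E\Bigl\|\sum_{x\in Y_i}G_x\Delta_x\Bigr\|\le2\omega\sqrt{k2^i/A}.$$
Markov's inequality and a union bound finish the proof. ∎

### B.3 From transfer to detection

Write $S=2n$ and identify $\mathcal S$ with $[n]\times\{\pm1\}$. For $\vartheta\in[-1,1]^n$, let

$$Q_\vartheta(j,b)=\frac{1+b\vartheta_j}{2n}.$$

Its total variation distance from uniform is $\sum_j|\vartheta_j|/(2n)$. Fix an action $a_0$.

**Lemma B.4 (Decoding).** Let $J\subseteq[n]$, $z\in\{\pm1\}^J$ and $G\subseteq\mathcal S$. Suppose that in each $s\in G$ the row of $a_0$ is uniform, and some action $a_+(s)$ has a row $Q_\vartheta$ with $\vartheta_j=\gamma z_j$ on $J$. Assume $\gamma|G||J|>32\epsilon Sn$. Given $G,a_+,J,\gamma$ and a planner that is $\epsilon$-optimal for all rewards, one can find $\hat z\in\{\pm1\}^J$ with $\hat z\cdot z>|J|/2$.

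*Proof.* Put $\delta=\gamma|J|/(4n)$. For $y\in\{\pm1\}^J$, extended by zero, define a reward as follows. The second-step reward in state $(j,b)$ is $(1+by_j)/4$. In states of $G$, the first-step rewards of $a_0$ and $a_+(s)$ are $1$ and $1-3\delta/4$. All other first-step rewards are zero.

In $G$, action $a_0$ has value $5/4$, action $a_+(s)$ has value $5/4+\delta(y\cdot z/|J|-3/4)$, and the other actions have value at most $1/2$. Let $q(y)$ be the planner's probability of playing $a_+(s)$, averaged over $G$.

At $y=z$, the planner loses at least $(1-q(y))\delta|G|/(4S)$. If $y\cdot z\le|J|/2$, it loses at least $q(y)\delta|G|/(4S)$. Since $\delta|G|/(8S)>\epsilon$, we have $q(y)>1/2$ in the first case and $q(y)<1/2$ in the second. Take $\hat z$ to maximize $q$. ∎

Fix $c_0=1/1200$ and $C_0=300/c_0^2$. For $\theta\in[-1,1]^{n\times n}$, an *$m$-table* consists of $n$ independent streams, where stream $i$ contains $m$ independent samples from $Q_{\theta_i}$. Call $\theta$ *$(p,\gamma,\sigma)$-planted* if there are sets $I,J\subseteq[n]$ and signs $w_j$ such that:

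- **(P1)** At most $pn$ of the vectors $\theta_i$ are nonzero, and each of these gives a distribution at distance at least $\sigma$ from uniform.
- **(P2)** $|I|\ge c_0pn$, $|J|\ge c_0n$, and $\theta_{ij}=\gamma w_j$ on $I\times J$.
- **(P3)** $\sum_i\theta_{ij}^2\le pn\gamma^2$ for every $j\in J$.

**Lemma B.5 (Reduction).** Suppose
$$\frac1{100\sqrt S}\le p\le\frac1A,\qquad pA\gamma\ge C_0\epsilon,\qquad mp\gamma^2\le\frac1{100},\qquad m\ge18\log^2n.$$
Consider an algorithm that succeeds on all $\sigma$-separated systems with $|\mathcal B|\le2pSA$ and has identification cost at most $N\le mn/(6\log n)$. Then there is a test on $m$-tables that rejects $\theta=0$ with probability at most $0.1+o(1)$ and accepts each planted $\theta$ with probability at most $0.18+o(1)$. If the algorithm is efficient, the test runs in time polynomial in $S$ and $m$.

*Proof.* Draw uniform signs $z'\in\{\pm1\}^n$ and replace every sample $(j,b)$ by $(j,bz'_j)$. Assign each row $(s,a)$ with $a\ne a_0$ to an independent uniform stream $\phi(s,a)\in[n]$. Simulate exploration, answering each visit to such a row with the next unused sample of its stream. Initial states and all other transitions are drawn uniformly. Accept if the algorithm stops within $N$ episodes without requesting more than $m$ samples from any stream.

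For the analysis, extend all streams indefinitely. Given $\phi$ and $z'$, the extended simulation is a genuine run on a fixed real system.

*Case $\theta=0$.* The law of the transcript is the same for every $\phi$, so the transcript is independent of $\phi$. Put $D=N/n+3\log n$. By Lemma C.1, with high probability no initial state occurs more than $D$ times in the first $N$ episodes. Condition on such a transcript.

The demand on a stream is now a sum of independent variables in $[0,D]$, one per row, with mean at most $N/n\le D$. By Lemma C.1, it exceeds $3D\log n\le m$ with probability $O(n^{-3})$. Thus with high probability no stream is exhausted, and the test accepts with probability at least $0.9-o(1)$.

*Case $\theta$ planted.* By (P1), the simulated system is $\sigma$-separated and, with high probability, has at most $2pSA$ wrong rows. Let $G$ contain the states with an action assigned to a stream in $I$. States belong to $G$ independently, each with probability at least
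$$1-(1-c_0p)^{A-1}\ge c_0pA/4.$$
Hence $|G|\ge c_0pAS/8$ with high probability, and Lemma B.4 applies with $z_j=w_jz'_j$.

If the test accepts and the algorithm succeeds, we therefore obtain $\hat z$ with $\hat z\cdot z>|J|/2$. On acceptance, this estimate uses only the sign-flipped $m$-table and randomness independent of $z$.

Condition on the signs outside $J$, and compare the table with the one obtained by setting the columns of $\theta$ in $J$ to zero. Bounding KL divergence by $\chi^2$ divergence for each sample, the mutual information between $z$ and the table is at most
$$\frac mn\sum_i\sum_{j\in J}\theta_{ij}^2\le mp\gamma^2|J|.$$
By Lemma C.2, decoding succeeds with probability at most $0.08+o(1)$. Adding the algorithm's failure probability proves the claim. The test itself never runs the planner. ∎

### B.4 Proof of Theorem 4.1

**Upper bound.** Choose $m$ to be a sufficiently large power of $L$ times
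$$\frac{k^2}{S^2\epsilon^2}\Bigl(A+\frac Sk\Bigr).$$
Then $m/A\ge S^3$. Work on the events of the screen, Lemma B.3 and the $T+1$ further applications of Lemma 3.1. After round $i$, induction gives $|\mathcal C|\le|Y_i\cap\mathcal B|\le K_i$. Let $R_i=R(Y_i\setminus\mathcal C)$ at that time, and set $R_{-1}=E_0=0$.

For $i\ge1$, restrict the selection from Lemma B.3 to $\mathcal C$. This shows that Lemma 3.1 applies in round $i$ with $\varrho=E_i+R_{i-1}$. Since $X_i$ has at most $K_i$ wrong rows, $R(X_i\setminus\mathcal C)$ is attained at a candidate. Writing $F_i$ for the second term of (2), subadditivity gives
$$R_i\le2R_{i-1}+E_i+F_i.$$

Substitute $t=m/2^i$, $t'=m$ and $K_i=\widetilde O(k2^i/A)$. To bound $E_i$, use $S^{1/4}\le\sqrt{k/A}$. This gives
$$E_i+F_i=\widetilde O\left(\frac{k2^i}{A\sqrt m}\Bigl(\sqrt A+(SA/k)^{1/4}\Bigr)\right).$$
Since $\sqrt{SA/k}\le A+S/k$,
$$R_T\le\sum_{i=0}^T2^{T-i}(E_i+F_i)=\widetilde O\left(k\sqrt{\frac{A+S/k}m}\right).$$

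We have $R(\hat{\mathcal B}^{\,c})=R_T$ and $|\hat{\mathcal B}|\le3k$, so our choice of $m$ makes (3) at most $\epsilon/2$. The algorithm uses $O(SmL)$ episodes.

**Lower bound.** Put $\gamma=33\epsilon S/k$ and fix a set $G$ of $k$ states. Both families below are $(\epsilon S/k)$-separated.

First, give one known action other than $a_0$ in each state of $G$ the row $Q_{\gamma z}$, with $z$ uniform on $\{\pm1\}^n$. In $N$ episodes, these rows are visited at most $Nk/S$ times in expectation. Comparing with the uniform system, the information about $z$ is at most $Nk\gamma^2/S$. Lemmas B.4 and C.2 require this to be $\Omega(n)$. Hence $N=\Omega(k/\epsilon^2)$.

Second, we use the argument of Auer et al. (2002). Independently in each $s\in G$, give a uniformly random action $a^*(s)$ the row $Q_{\gamma\mathbf 1}$. Use first-step reward zero and second-step reward $(1+b)/2$. Compare with the system in which state $s$ has no wrong row. Pinsker's and Jensen's inequalities bound the expected probability that the output policy plays $a^*(s)$ by
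$$\frac1A+\sqrt{\frac{N\gamma^2}{2SA}}.$$
If $N\le SA/(8\gamma^2)$, this is at most $3/4$. Then, with probability at least $1/7$, the policy's average probability of missing $a^*(s)$ over $G$ is at least $1/8$. On that event it loses at least $k\gamma/(16S)>\epsilon$. Hence $N=\Omega(Ak^2/(S\epsilon^2))$. ∎

### B.5 Proof of Theorem 4.2

**Part 1.** Sample each row $t=\lceil144kL/(S\epsilon^2)\rceil$ times. Given a reward $r$, put $g(s)=\max_ar_2(s,a)$ and
$$y_{s,a}=\langle\hat\Delta_{s,a},g\rangle,\qquad e_s=\max_a|y_{s,a}-\langle\Delta_{s,a},g\rangle|.$$
By Lemma B.2, simultaneously for all rewards, the sum of $e_s$ over any $k$ states is at most $\epsilon S/6$.

Keep $y$ on the set $U$ of $k$ states with largest $\max_a|y_{s,a}|$, and replace it by zero elsewhere. Let $U^*$ be a set of $k$ states containing all wrong rows. By the choice of $U$,
$$\sum_{s\in U^*\setminus U}\max_a|y_{s,a}|\le\sum_{s\in U\setminus U^*}\max_a|y_{s,a}|=\sum_{s\in U\setminus U^*}e_s.$$
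The truncated estimate therefore has total error at most
$$\sum_Ue_s+\sum_{U^*\setminus U}e_s+\sum_{U\setminus U^*}e_s\le\epsilon S/2.$$
The policy that maximizes $r_1$ plus this estimate, and then maximizes $r_2$, is $\epsilon$-optimal.

**Part 2.** Here $k$ need not be an integer. Assume $\nu<1$, and suppose the identification cost is at most $N=S^{-\nu}kA/\epsilon^2$ for infinitely many $S$. Set
$$\sigma=\frac{\epsilon S}k,\quad p=\frac k{100SA},\quad m=\Bigl\lceil\frac{6N\log n}n\Bigr\rceil,\quad\kappa=\lfloor n^{1/2-\nu/3}\rfloor.$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\Psi=2\Phi-1$, $\lambda=200C_0\sigma$ and $\gamma=\Psi(\lambda)$. Since $\lambda=o(1)$, we have $\lambda/2\le\gamma\le\lambda$. Moreover,
$$mp\lambda^2=O(S^{-\nu}L),\qquad m\ge n\log n.\tag{5}$$
The hypotheses of Lemma B.5 hold. We now convert a graph on $2n$ vertices, possibly with a planted $\kappa$-clique, into an $m$-table.

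*Step 1: Gaussian entries.* Take the $n\times n$ adjacency matrix between the two halves of the vertex set. A planted clique meets the halves in sets $U,W$, which are uniform given their sizes. With high probability, both sizes lie in $[\kappa/3,\kappa]$.

Let $\mu=1/(10\sqrt{\log n})$. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $4\sqrt{\log n}$. Then $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Both can be sampled by rejection from $\varphi$.

Replace each entry $b$ by a sample from $f_b$. A fair bit becomes exactly standard normal, and $f_1$ is within total variation $n^{-4}$ of $\mathcal N(\mu,1)$. Without a clique, we obtain a standard Gaussian matrix $Z$. With a clique, we obtain $\mu\mathbf 1_U\mathbf 1_W^\top+Z$, up to total variation $n^{-2}$.

*Step 2: Spreading the signal.* Choose powers of two
$$B_1\in\Bigl(\frac{pn}{2\kappa},\frac{pn}\kappa\Bigr],\qquad B_2\in\Bigl(\frac n{200\kappa},\frac n{100\kappa}\Bigr].$$
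Both are at least one, since $k\ge A\sqrt S$. Multiply on the left and right by block-diagonal orthogonal matrices, made of normalized Hadamard blocks of sizes $B_1$ and $B_2$. The noise remains standard Gaussian. The mean becomes
$$\frac\mu{\sqrt{B_1B_2}}\,uv^\top,$$
where $u$ and $v$ are integer vectors and $\sum_iu_i^2=B_1|U|\le pn$.

A given element of $U$ shares its block with another with probability at most $\kappa B_1/n\le1/100$. The same bound holds for $W$. By Markov's inequality, with probability at least $0.96-o(1)$, at least half the elements of each set are alone in their blocks. On such blocks, the entries of $u$ or $v$ equal $\pm1$.

On this event, $J=\{j:|v_j|=1\}$ has size at least $\kappa B_2/6\ge c_0n$. There is also a set $I$ of size at least $\kappa B_1/12\ge c_0pn$ on which $u$ is constant and equal to $1$ or $-1$.

*Step 3: Next-state samples.* Put $D=\lceil6m/n\rceil$. By (5),
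$$\frac{\lambda^2DB_1B_2}{\mu^2}=O\Bigl(\frac{mp\lambda^2\,n\log n}{\kappa^2}\Bigr)=o(1).$$
By shrinking each entry and adding independent noise, we can therefore give it mean $\lambda\sqrt D\,u_iv_j$ and variance one. Append $D-1$ standard Gaussians and apply an orthogonal matrix whose first column has all entries $1/\sqrt D$. This produces $D$ independent $\mathcal N(\lambda u_iv_j,1)$ variables. Their signs have mean
$$\theta_{ij}=\Psi(\lambda u_iv_j).$$
To build stream $i$, draw $m$ uniform indices $j$ and attach an unused sign from entry $(i,j)$ to each. By Lemma C.1, some entry runs out with probability at most $n^{-2}$. Up to total variation $o(1)$, we have produced an $m$-table of $\theta$, with $\theta=0$ when there is no clique.

*Step 4: The matrix is planted.* Work on the event from Step 2. Property (P2) is immediate. The function $\Psi$ is odd, increasing, and concave on $[0,\infty)$. For $j\in J$ and $u_i\ne0$, it follows that
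$$\gamma\le|\theta_{ij}|\le\gamma|u_i|.$$
The upper bound gives (P3). The lower bound gives (P1), because $c_0\gamma/2\ge\sigma$ and $u$ has at most $pn$ nonzero entries.

Lemma B.5 now gives a polynomial-time clique test with total error at most $0.1+0.18+0.04+o(1)<1/3$. This contradicts Assumption 2.2. ∎

### B.6 Proof of Theorem 4.3

The lower bound in Part 2 is Theorem 4.2 with $k=\epsilon S/\sigma$.

**Upper bounds.** Let $m$ be a sufficiently large power of $L$ times $M$ for Part 1, or times $A/(\epsilon\sigma)$ for Part 2. In both cases $m\ge\sigma^{-2}\ge AS^3$. Perform the following checks.

1. Run the screen. Raise an alarm if $\mathcal D\ne\emptyset$.
2. Let $X$ contain one independent uniformly random row from each state. Using two independent batches of $m$ samples per row, compute $\hat\Gamma=\sum_{x\in X}\langle\hat\Delta_x,\tilde\Delta_x\rangle$. Raise an alarm if $\hat\Gamma>LS/m$.
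3. For Part 1 only, run a self-referenced scan of $X$ with $t=m$ and $K=\lfloor\min\{2S/A,\,2LS/(m\sigma^2)\}\rfloor$. Raise an alarm if the output is nonempty.

After an alarm, learn from scratch as in Appendix B.1. Otherwise, plan in the simulator.

Let $\Gamma=\sum_{x\in X}\|\Delta_x\|^2$. For a flat row, the estimation error has covariance at most $2/m$ times the identity. Thus, if all rows are flat, $\hat\Gamma$ has mean $\Gamma$ and variance at most $4\Gamma/m+4S^2/m^2$, given $X$. By Chebyshev's inequality and Lemma 3.1, an exact simulator raises no alarm with high probability. The identification cost is therefore $O(Sm)$.

It remains to prove validity. We may assume that all rows are flat and have norm at most $\omega$, since otherwise the screen raises an alarm with high probability. Let $R$ be the value of $R(\cdot)$ on all rows. The simulator is accurate enough if $R\le\epsilon S/2$, so suppose $R>\epsilon S/2$. Since $A^3/(S^{3/2}\epsilon^2)\le\sigma^{-2}$, our choice of $m$ gives $R>AL\omega$.

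Let $\alpha$ be a pure selection on $\mathcal B$ attaining $R$, and put $g=\Delta_\alpha/R$. By maximality, each term $\alpha_x\langle\Delta_x,g\rangle$ lies in $[0,\omega]$. Let $\alpha'$ be the restriction of $\alpha$ to $X$. Then $\langle\Delta_{\alpha'},g\rangle$ has mean $R/A$ and variance at most $\omega R/A$. With high probability, $\alpha'$ has at most $2S/A$ nonzero entries and
$$R\le2A\|\Delta_{\alpha'}\|.$$

Outside an event of probability $o(1)$, passing check 2 implies $\Gamma\le2LS/m$. Wrong rows have norm at least $\sigma$, so $\|\Delta_{\alpha'}\|\le\Gamma/\sigma$. Hence $R/S\le4AL/(m\sigma)$. For the value of $m$ in Part 2, this contradicts $R>\epsilon S/2$.

For Part 1, $\alpha'$ also has at most $\Gamma/\sigma^2$ nonzero entries, so it is a candidate in check 3. If that check passes, (2) gives
$$\frac RS=\widetilde O\left(\frac{A(K/S)^{3/4}}{\sqrt m}\right)=\widetilde O\left(\min\left\{\frac{A^{1/4}}{\sqrt m},\ \frac A{m^{5/4}\sigma^{3/2}}\right\}\right),$$
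which is again a contradiction. In both cases an alarm is raised with high probability, as required.

**Lower bound in Part 1.** Put $q=\min\{1,A^{1/5}(\epsilon/\sigma)^{4/5}\}$. Direct substitution gives
$$M=\frac{\sqrt A\,q^{3/2}}{\epsilon^2}\le\frac A{q\sigma^2},\qquad q\ge\frac\epsilon\sigma\ge\frac A{\sqrt S}.$$
For a small absolute constant $c_1$, set $p=\lfloor qn/A\rfloor/n$, $\gamma=2C_0\epsilon/q$ and $m=\lfloor c_1M\rfloor$. Then $pA\gamma\ge C_0\epsilon$, and
$$\gamma\le2C_0\sigma,\quad m\gamma^2\sqrt p\le4C_0^2c_1,\quad mp\sigma^2\le c_1,\quad m\sigma^2\le c_1\sqrt S.\tag{6}$$
The numerical hypotheses of Lemma B.5 hold.

Draw a uniform set $U\subseteq[n]$ of size $pn$, and independent uniform signs $u_i,w_j,\varsigma_{ij}$. For $i\in U$, set
$$\theta_{ij}=\gamma u_iw_j\quad(j\le n/2),\qquad\theta_{ij}=4\sigma\varsigma_{ij}\quad(j>n/2),$$
and set $\theta_i=0$ otherwise. Every such matrix is planted. Indeed, the second half of the columns gives separation, and we can take $J=[n/2]$ and let $I$ be the larger sign class of $u$ in $U$.

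Let $\theta'$ be an independent copy of $\theta$. The $\chi^2$ divergence of the resulting mixture of tables from the table of $\theta=0$ satisfies
$$1+\chi^2=\mathbb E\prod_i\Bigl(1+\frac{\theta_i\cdot\theta'_i}n\Bigr)^m\le\mathbb E\exp\Bigl(\frac mn\sum_{i,j}\theta_{ij}\theta'_{ij}\Bigr).$$
Put $\tau=|U\cap U'|$, $W=\sum_{i\in U\cap U'}u_iu'_i$ and $a=m^2\gamma^4/(4n)$. Averaging over $w$ and $\varsigma$ bounds the right side by
$$\mathbb E\exp\bigl(aW^2+64m^2\sigma^4\tau/n\bigr).$$
By (6), $a\tau\le1/4$ when $c_1$ is small. Given $\tau$, the variable $W$ is a sum of $\tau$ independent signs, so
$$\mathbb E[e^{aW^2}\mid\tau]\le(1-2a\tau)^{-1/2}\le e^{2a\tau}.$$
Let $b=2a+64m^2\sigma^4/n$. By (6), $b=O(m^2\sigma^4/n)\le1$. The moment generating function of the hypergeometric variable $\tau$ is at most that of $\mathrm{Bin}(pn,p)$. Therefore
$$1+\chi^2\le\mathbb Ee^{b\tau}\le\exp(2bp^2n)=\exp(O(c_1^2)).$$

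For small $c_1$ we get $\chi^2\le1/4$, so every test has total error at least $3/4$. By Lemma B.5, the identification cost exceeds $mn/(6\log n)=\Omega(SM/L)$. ∎

### B.7 Proof of Proposition 4.4

We use baseline mixing and constraint tightening, as do Ni and Kamgarpour (2026). In each episode, run the exploration policy with probability $\xi/2$ and $\pi^0$ otherwise. The mixture has constraint value at least $(1-\xi/2)(\ell+\xi)\ge\ell$, since $\ell+\xi\le2$. Collecting the required samples takes $O(1/\xi)$ times as many episodes.

All the model errors above decrease at least as fast as $m^{-1/2}$. Multiplying $m$ by $O(\xi^{-2})$ reduces them to $\eta=\xi\epsilon/8$. Plan in the model with threshold $\ell+\eta$, which guarantees real feasibility.

Now mix a real optimal feasible policy with $\pi^0$, giving $\pi^0$ weight $2\eta/\xi$. This mixture meets the tightened constraint in the model, where it has the occupancy measure of some Markov policy. The returned policy therefore loses at most $2\eta+4\eta/\xi\le\epsilon$. ∎

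## Appendix C. Supporting lemmas

**Lemma C.1 (Chernoff).** If $Z$ is a sum of independent variables in $[0,1]$, then $\Pr(Z\ge t)\le\exp((e-1)\mathbb EZ-t)$.

*Proof.* Use $e^x\le1+(e-1)x$ on $[0,1]$ and apply Markov's inequality to $e^Z$. ∎

**Lemma C.2 (Fano).** Let $z$ be uniform on $\{\pm1\}^d$. If $\hat z\in\{\pm1\}^d$ is computed from data whose mutual information with $z$ is at most $\mathcal I$, then
$$\Pr(\hat z\cdot z>d/2)\le8(\mathcal I+\log2)/d.$$

*Proof.* Let $P$ be the probability of this event. Under the product of the marginals of $z$ and $\hat z$, the event has probability at most $e^{-d/8}$, by Hoeffding's inequality. Data processing for KL divergence gives $\mathcal I\ge Pd/8-\log2$. ∎
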